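# Minimax off-policy evaluation without propensities from the log of an unknown learner

Claude

*Autonomous unpublished manuscript*

**Abstract.** Off-policy evaluation estimates the value of a policy from data collected by another agent. When that agent is learning, its policy changes in response to the data, and its action probabilities often go unrecorded. This article determines how well a policy can be evaluated from one such log of $T$ rounds, knowing only that the logger mixes $N$ given policies. We model neither the rewards nor the learning rule. If the target action always has probability at least $\gamma$, the minimax error for large classes is of order $\min\{1,\gamma^{-1}\sqrt{\log(N)/T}\}$. Up to one logarithmic factor, this rate persists when the target is only covered on average over time, which allows deterministic loggers. Every estimator that is linear in the rewards, including importance weighting with any estimate of the propensities from the contexts and actions, is limited to the square root of this rate.

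## 1 INTRODUCTION

### 1.1 Evaluating a Policy from a Log

A contextual bandit log records, for each round, a context, the action that was taken and the reward of that action. The value of a new policy is usually estimated by dividing rewards by the probabilities of the logged actions, called propensities (Dudík et al., 2011). How much is lost when the propensities were not stored?

With no knowledge of the propensities or the rewards, uniformly consistent estimation is impossible (Robins and Ritov, 1997). However, one often knows which policies the system was able to deploy, without knowing which of them it used in a given round. This is the only knowledge that we assume.

### 1.2 Learning Algorithms as Loggers

Strehl et al. (2010) observed that a system explores simply by changing its policy over time. They estimate the time-averaged policy by regression and use it to weight the rewards. Their work leaves two questions open.

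First, their analysis requires that the logging policies do not depend on the evaluation data. This excludes a logger that learns from its own log. Second, their bias bound is the square root of the regression error. An average of policies ranges over a convex hull, where the best squared error is of order $\sqrt{\log(N)/T}$ for large $N$ (Tsybakov, 2003). The resulting guarantee is of order $T^{-1/4}$, whereas recorded propensities give $T^{-1/2}$.

We show that the rate $T^{-1/2}$ is attainable for every learning rule, and we find its optimal dependence on the class size and on the overlap.

### 1.3 Contributions

Throughout, $T$ is the length of the log and $N$ is the size of the policy class.

- In Section 3, we construct an estimator whose error bound holds for every adaptive logger over the class. It gives valid confidence intervals and a policy selection rule without any overlap assumption.
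- In Section 4, we show that the minimax error under overlap $\gamma$ is of order $\min\{1,\gamma^{-1}\sqrt{\log(N)/T}\}$ for large classes, up to universal constants. We also prove that the rate $T^{-1/4}$ is unavoidable for estimators that are linear in the rewards.
- In Appendix A, we extend the upper bound to classes of finite VC dimension.
- All proofs are in Appendix B.

### 1.4 Related Work

Most guarantees for adaptively collected data use recorded propensities (Hadad et al., 2021; Bibaut et al., 2021; Waudby-Smith et al., 2024; Saco, 2026). Langford et al. (2008) dispense with them when the logger ignores the current context. Kato et al. (2021) estimate them, but assume that the logging policy converges and that both this policy and the reward function are estimated fast enough. The setting closest to ours is that of Strehl et al. (2010).

For independent observations, parametric rates can follow from structure on the inverse propensity alone (Bradic et al., 2019). Similarly, a predictor whose errors are uncorrelated with a class of test functions (Hébert-Johnson et al., 2018) corrects any fixed shift whose importance weight lies in that class (Kim et al., 2022). These arguments use one weight function for the whole sample. Here the weight may change at every round, and there are $N^T$ sequences of policies.

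Our procedure combines several known tools. The forecasting rule is an instance of defensive forecasting (Vovk et al., 2005; see also Gupta et al., 2022), with the product weights of Cesa-Bianchi et al. (2007). Its analysis uses a square root and a change of measure, as in Zhang (2006). Replacing a mixture by a few sampled elements is Maurey's method (Pisier, 1981). The lower bounds use the second moment method with a sparse prior, as in Cai and Guo (2017). What is new, to our knowledge, is the use of the recursion in Section 3.1 to reduce an arbitrary adaptive logger to a small family of tests.

## 2 FRAMEWORK AND NOTATIONS

### 2.1 Notations

We write $[n]=\{1,\dots,n\}$, and $\log$ is the natural logarithm. Contexts lie in a measurable space $\mathcal X$ and actions in $[K]$. A policy $\pi$ maps a context $x$ to a distribution $\pi(\cdot\mid x)$ on $[K]$.

Let $(\mathcal F_t)$ be a filtration. Round $t\in[T]$ proceeds as follows.

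1. The logger chooses an $\mathcal F_{t-1}$-measurable policy $\pi_t$.
2. A context $X_t$ and rewards $R_t\in[0,1]^K$ are drawn from a fixed unknown distribution, independently of $\mathcal F_{t-1}$.
3. Given $(\mathcal F_{t-1},X_t,R_t)$, an action $A_t$ is drawn from $\pi_t(\cdot\mid X_t)$, and $Y_t=R_t(A_t)$.

The triple $(X_t,A_t,Y_t)$ is $\mathcal F_t$-measurable, and these triples are all that we observe.

We fix a deterministic target policy $\tau:\mathcal X\to[K]$. A randomized target reduces to this case by appending an action drawn from it to each context. For a possibly random function $f$, we write $Pf$ for its integral against the context distribution. Define
$$\mu(x)=\mathbb E[R_1(\tau(X_1))\mid X_1=x],\qquad g_t(x)=\pi_t(\tau(x)\mid x),\qquad Z_t=\mathbf 1\{A_t=\tau(X_t)\}.$$
Our goal is to estimate the value $V=P\mu$.

**Assumption 1.** There is a known class $\Pi$ of $N$ policies such that $\pi_t=\sum_{\pi\in\Pi}q_t(\pi)\,\pi$ for every $t$, where $q_t$ is an unobserved probability vector.

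With $g^\pi(x)=\pi(\tau(x)\mid x)$, this implies that $g_t$ lies in the convex hull $\mathcal G$ of $\{g^\pi:\pi\in\Pi\}$.

### 2.2 Some Examples of Loggers

**The Logger Randomizes over the Class.** Exponential weights over $\Pi$ satisfy Assumption 1, whatever their learning rates. So do $\epsilon$-greedy rules, once the uniform policy is added to $\Pi$.

**The Logger Is Deterministic.** Each $q_t$ may be a point mass on a deterministic policy, selected by retraining or by a human decision. The choice may depend on the whole past, and even on $\mu$. All propensities are then $0$ or $1$.

### 2.3 Coverage

The average propensity of the target is the random function $\bar g=T^{-1}\sum_{t\le T}g_t$. For $\gamma\in(0,1]$ and $\delta\in(0,1)$, our rates are expressed through
$$\Delta=\sqrt{\frac{\log N}{\gamma^2T}+\frac{\log(16/\delta)}{\gamma T}}.\tag{1}$$

## 3 FORECASTING PROCEDURE

### 3.1 A Recursion Without Importance Weights

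Fix $n<T$ and step sizes $\alpha_t\in(0,1]$. Suppose that we could run
$$f_t=f_{t-1}+\alpha_t\,g_t\,(\mu-f_{t-1}),\qquad t\in[n].$$
Each step would multiply $\mu-f_{t-1}$ by $1-\alpha_tg_t$. Hence $f_n$ would approach $\mu$ wherever the target is played often enough.

The increment is an unknown function, of which round $t$ reveals one noisy value. We therefore replace it by a forecast. A forecast error at time $t$ reaches $f_n$ multiplied by $\prod_{s>t}(1-\alpha_sg_s)$. This factor depends on the logger's future decisions, but it is an average of simple functions, which we now describe.

A *sketch* is a sequence $\omega\in(\Pi\cup\{\varnothing\})^n$. With $g^\varnothing=0$, let
$$h_t^\omega=\prod_{s=t+1}^n\big(1-g^{\omega_s}\big).$$
Keep each round $s$ with probability $\alpha_s$, draw $\omega_s$ from $q_s$ if it is kept, and set $\omega_s=\varnothing$ otherwise. The mean of $h_t^\omega$ is then the factor above. Naming the sampled policies costs only $\sum_s\alpha_s\log N$ nats on average. It is thus enough to make forecasts whose errors cancel against all short sketches at once.

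Let $\nu$ be the law of the sketch obtained when every $q_s$ is uniform. We write $\langle\cdot\rangle$ for the average over $\omega\sim\nu$ and an independent uniform sign $\sigma\in\{-1,1\}$.

> **Algorithm 1.**
>
> **Inputs:** $n<T$; a partition of $[n]$ into intervals $I$, called phases; a step size $\alpha_I\in(0,1]$ and a parameter $\lambda_I\in(0,1/4]$ for each phase; a constant $f_0\in\{0,1\}$. For $t\in I$, set $\alpha_t=\alpha_I$.
>
> **For** each phase $I$ in chronological order, set $\Lambda^+(\sigma,\omega)=\Lambda^-(\sigma,\omega)=1$. Then, **for** $t\in I$:
>
> 1. Set $c_t^+=1-f_{t-1}$ and $c_t^-=f_{t-1}$.
> 2. Forecast $p_t^\pm(x)=c_t^\pm(x)\,\mathbf 1\{\langle\sigma\,\Lambda^\pm(\sigma,\omega)\,h_t^\omega(x)\rangle>0\}$.
> 3. Update $f_t=f_{t-1}+\alpha_t(p_t^+-p_t^-)$.
> 4. Read $W_t^+=Z_tY_t\,c_t^+(X_t)$ and $W_t^-=Z_t(1-Y_t)\,c_t^-(X_t)$.
> 5. Multiply $\Lambda^\pm(\sigma,\omega)$ by $1+\lambda_I\,\sigma\,h_t^\omega(X_t)\big(W_t^\pm-p_t^\pm(X_t)\big)$.
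>
> **Output:** $\hat V=\frac1{T-n}\sum_{t=n+1}^Tf_n(X_t)$.

By induction, every $f_t$ takes values in $[0,1]$. All our upper bounds follow from the next inequality, which does not require Assumption 1.

**Proposition 1.** *For each phase $I$, fix $\delta_I\in(0,1)$ and let $\eta_I=\sum_{t=\min I}^n\alpha_t$. With probability at least $1-\sum_I\delta_I$, the following holds for all $\tilde g_1,\dots,\tilde g_n\in\mathcal G$. With $S_t=\prod_{s=t+1}^n(1-\alpha_s\tilde g_s)$,*
$$\begin{aligned}\big|V-Pf_n-P[S_0(\mu-f_0)]\big|\le{}&\sum_I\Big[8\lambda_I\,PS_{\max I}+\frac{\alpha_I}{\lambda_I}\Big(8\eta_I\log N+4\log\frac8{\delta_I}\Big)\Big]\\&+3\sum_{t=1}^n\alpha_t\,P|g_t-\tilde g_t|.\end{aligned}$$

The last term measures the misspecification of $\Pi$. Under Assumption 1, it vanishes for $\tilde g_t=g_t$.

### 3.2 Guarantees for Arbitrary Loggers

For $m\in[T-1]$, define
$$\varepsilon_m=\sqrt{\frac{T\log N}{m^2}+\frac{\log(16/\delta)}m},\qquad b_m=P\exp\Big(1-\frac{T\bar g}m\Big).$$
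Let $\hat V_m^0$ and $\hat V_m^1$ be the outputs of Algorithm 1 for $f_0=0$ and $f_0=1$, with $n=T-m$, a single phase, $\alpha=1/m$ and $\lambda=\min\{\varepsilon_m,1/4\}$.

**Theorem 2.** *Under Assumption 1, each of the following holds with probability at least $1-\delta$:*
$$-17\varepsilon_m\le V-\hat V_m^0\le17\varepsilon_m+b_m,\qquad\quad-17\varepsilon_m\le\hat V_m^1-V\le17\varepsilon_m+b_m.$$

The bias $b_m$ is essentially the mass of the contexts whose cumulative propensity $T\bar g$ is below $m$. It is unknown, but it appears on only one side of each inequality.

**Corollary 3.** *Suppose that Assumption 1 holds.*

*(i) If $\Delta<1$ and $m=\lfloor\gamma T/\log(e/\Delta)\rfloor$, then*
$$\mathbb P\Big(\inf_x\bar g(x)\ge\gamma\ \text{ and }\ |\hat V_m^0-V|>35\,\Delta\log(e/\Delta)\Big)\le\delta.$$

*(ii) Replace $\delta$ by $\delta/(2T)$ in $\varepsilon_m$ and in the estimators. Let $\underline V=\max_m(\hat V_m^0-17\varepsilon_m)$ and $\overline V=\min_m(\hat V_m^1+17\varepsilon_m)$. With probability at least $1-\delta$,*
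$$\underline V\le V\le\overline V\qquad\text{and}\qquad\overline V-\underline V\le\min_m\,(68\varepsilon_m+2b_m).$$

*(iii) Let $\mathcal T$ be a finite set of targets. Replace $\delta$ by $\delta/(T|\mathcal T|)$ instead, and let $\hat\tau$ maximize $\underline V(\tau)$ over $\mathcal T$. With probability at least $1-\delta$, for all $\tau\in\mathcal T$,*
$$V(\tau)-V(\hat\tau)\le\min_m\,\big(34\varepsilon_m+b_m(\tau)\big).$$

Part (i) answers both questions of Section 1.2. The logger may be deterministic and trained on the log, and the error is still of order $T^{-1/2}$ up to a logarithm. Parts (ii) and (iii) require no knowledge of the coverage.

## 4 MINIMAX RATE

### 4.1 Upper Bound Under Uniform Overlap

We now make the usual overlap assumption.

**Assumption 2.** For a known $\gamma>0$, almost surely, $g_t(x)\ge\gamma$ for all $t$ and $x$.

Under this assumption, later phases damp the errors of earlier ones. We can therefore begin with short phases and large steps, which remove the bias, and end with long phases and small steps, which add little noise.

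Suppose that $\Delta\le1/16$, and let $J\ge1$ be the largest integer with $4^{J+1}\Delta\le1$. Run Algorithm 1 with $f_0=0$ and phases $I_J,\dots,I_1$, in this chronological order, where
$$|I_j|=\lfloor2^{-j-1}T\rfloor,\qquad\alpha_{I_j}=\frac3{\gamma|I_j|},\qquad\lambda_{I_j}=4^j\Delta.\tag{2}$$
If $\Delta>1/16$, output $0$.

**Theorem 4.** *Under Assumptions 1 and 2, this estimator satisfies $|\hat V-V|\le621\,\Delta$ with probability at least $1-\delta$.*

### 4.2 Lower Bounds

Let
$$\Delta_\star=\min\Big\{1,\ \frac1\gamma\sqrt{\frac{\log N}T}\Big\}.$$
The minimax risk of a class $\Pi$ is $\inf_{\hat V}\sup\mathbb E|\hat V-V|$. The supremum is over all distributions of contexts and rewards, and all loggers satisfying Assumptions 1 and 2.

**Theorem 5.** *Let $T\ge2$, $\gamma\le1/4$ and $N\ge\max\{T^2,e^8\}$. Every class of at most $N$ policies has minimax risk at most $C\Delta_\star$, where $C$ is universal. Conversely, there are a target and a class of at most $N$ deterministic policies on two actions for which the minimax risk is at least $\Delta_\star/360$.*

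The lower bound uses a known context distribution and a logger that never changes its mixture. In the worst case over classes, an arbitrary learning rule thus costs only a constant factor more than a fixed unknown mixture.

Call an estimator *linear in the rewards* if it has the form $w_0+\sum_tw_tY_t$, where the weights depend only on the contexts, the actions and an independent random seed. This includes clipped and self-normalized importance weighting with propensities fitted to the contexts and actions. It also includes balancing weights, matching, and doubly robust estimators that combine such weights with a linear smoother.

**Theorem 6.** *Suppose in addition that $N\ge(2400\,T)^4$. On the class of Theorem 5, every estimator that is linear in the rewards has worst-case risk at least $\sqrt{\Delta_\star}/800$.*

The slow rate of Section 1.2 therefore cannot be repaired by fitting the propensities better.

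### 4.3 Comparison of the Methods and Limitations

For large classes, and up to constants, the numbers of rounds needed to reach error $\epsilon$ under overlap $\gamma$ compare as follows.

| Information and method | Rounds |
|---|---|
| Recorded propensities, importance weighting | $1/(\gamma\epsilon^2)$ |
| No propensities, best estimator (Theorem 5) | $\log(N)/(\gamma^2\epsilon^2)$ |
| No propensities, linear estimators (Theorem 6) | at least $\log(N)/(\gamma^2\epsilon^4)$ |

Our results are statistical. Algorithm 1 averages over exponentially many sketches, and we do not provide an efficient implementation. The constants have not been optimized.

Under average coverage alone, a factor $\log(e/\Delta)$ separates Corollary 3 from the lower bound. The lower bounds concern worst-case classes whose size is at least polynomial in $T$, and smaller classes may allow better rates. Finally, the framework excludes loggers that use unrecorded information about the current round.

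## 5 CONCLUSION

A policy can be evaluated at the parametric rate from a single log of an unknown learner, given only the class of policies that the learner mixes. For worst-case large classes, failing to record the propensities multiplies the required sample size by a factor of order $\log(N)/\gamma$, and the optimal rate requires an estimator that is nonlinear in the rewards. It remains to be seen whether this rate can be attained in polynomial time.

# SUPPLEMENTARY MATERIAL

## A INFINITE POLICY CLASSES

Let $\Pi$ be a possibly infinite class of deterministic policies such that $\{g^\pi:\pi\in\Pi\}$ has VC dimension at most $d$, with $d\ge1$, and satisfies the usual measurability conditions. Suppose that every $\pi_t$ is a mixture over $\Pi$. This covers greedy rules and Thompson sampling based on linear scores, even when the rewards are not linear.

Fix an integer $1\le m<T/2$. For each pattern $(g^\pi(X_1),\dots,g^\pi(X_m))$, select one policy that realizes it. Let $\hat V$ be the estimator $\hat V_m^0$ computed with this finite class on rounds $m+1,\dots,T$, with $\delta/2$ in place of $\delta$.

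**Theorem 7.** *There is a universal constant $C$ such that, with probability at least $1-\delta$,*
$$|\hat V-V|\le C\,\frac{\sqrt{T\,(d\log T+\log(1/\delta))}}m+P\exp\Big(2-\frac{T\bar g}m\Big).$$

When $\bar g\ge\gamma$, taking $m$ of order $\gamma T/\log T$ gives the rate $\gamma^{-1}\sqrt{d/T}$ up to logarithms. Although the logger is adaptive, no sequential complexity measure is needed.

## B PROOFS

### B.1 Proofs of Section 3

Define the $\mathcal F_{t-1}$-measurable functions
$$r_t^+=g_t\,\mu\,(1-f_{t-1}),\qquad r_t^-=g_t\,(1-\mu)\,f_{t-1}.$$
Then $\mathbb E[W_t^\pm\mid\mathcal F_{t-1},X_t]=r_t^\pm(X_t)$, and
$$r_t^+-r_t^-=g_t(\mu-f_{t-1}),\qquad r_t^++r_t^-\le g_t.\tag{3}$$
The following lemma applies to each of the two forecasters, so we drop the superscript.

**Lemma 8.** *Fix a phase $I$ and $\delta'\in(0,1)$, and write $\lambda=\lambda_I$. With probability at least $1-\delta'$, for all distributions $\rho$ on sketches, the functions $H_t=\mathbb E_{\omega\sim\rho}h_t^\omega$ satisfy*
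$$\Big|\sum_{t\in I}P[H_t(r_t-p_t)]\Big|\le8\lambda\sum_{t\in I}P[H_tr_t]+\frac{4\,\mathrm{KL}(\rho\|\nu)+2\log(4/\delta')}\lambda.$$

*Proof.* Round $t$ changes $\langle\Lambda\rangle$ by
$$\lambda\,\big(W_t-p_t(X_t)\big)\,\langle\sigma\Lambda h_t^\omega(X_t)\rangle.$$
If the last factor is positive, then $p_t(X_t)=c_t(X_t)\ge W_t$. Otherwise $p_t(X_t)=0\le W_t$. The change is nonpositive in both cases. From now on, $\Lambda$ denotes its value at the end of the phase. It is positive and satisfies $\langle\Lambda\rangle\le1$.

Fix $(\sigma,\omega)$ and let
$$\xi_t=\sigma h_t^\omega(X_t)\big(W_t-p_t(X_t)\big),\qquad d_t=P[h_t^\omega(r_t-p_t)],\qquad v_t=P[h_t^\omega(r_t+p_t)].$$
The function $h_t^\omega$ is deterministic, $p_t$ is $\mathcal F_{t-1}$-measurable, and $|\xi_t|\le1$. Hence $\mathbb E[\xi_t\mid\mathcal F_{t-1}]=\sigma d_t$ and $\mathbb E[\xi_t^2\mid\mathcal F_{t-1}]\le\mathbb E[|\xi_t|\mid\mathcal F_{t-1}]\le v_t$. Since $(1+y)^{-1}\le1-y+2y^2$ for $|y|\le1/2$,
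$$\mathbb E\big[(1+\lambda\xi_t)^{-1}\mid\mathcal F_{t-1}\big]\le\exp(-\lambda\sigma d_t+2\lambda^2v_t).$$

Let $F(\sigma,\omega)=\sum_{t\in I}(\lambda\sigma d_t-2\lambda^2v_t)$. Successive conditioning gives $\mathbb E[e^F/\Lambda]\le1$. By Markov's inequality, $\langle e^F/\Lambda\rangle\le1/\delta'$ with probability at least $1-\delta'$. On this event, the Cauchy–Schwarz inequality gives
$$\langle e^{F/2}\rangle\le\langle e^F/\Lambda\rangle^{1/2}\langle\Lambda\rangle^{1/2}\le(\delta')^{-1/2}.$$
Thus $\mathbb E_\nu e^{F(\sigma,\cdot)/2}\le2(\delta')^{-1/2}$ for each sign $\sigma$.

We apply the change of measure inequality $\mathbb E_\rho\phi\le\mathrm{KL}(\rho\|\nu)+\log\mathbb E_\nu e^\phi$ to $\phi=F(\sigma,\cdot)/2$. Write $\Sigma=\sum_{t\in I}P[H_t(r_t-p_t)]$ and $\Gamma=\sum_{t\in I}P[H_tr_t]$, so that $\mathbb E_\rho\sum_tv_t=2\Gamma-\Sigma$. Taking $\sigma$ to be the sign of $\Sigma$ gives
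$$\lambda|\Sigma|-2\lambda^2(2\Gamma+|\Sigma|)\le2\,\mathrm{KL}(\rho\|\nu)+\log(4/\delta').$$
The claim follows because $1-2\lambda\ge1/2$. ∎

*Proof of Proposition 1.* Apply Lemma 8 to both forecasters in every phase, with $\delta'=\delta_I/2$, and work on the intersection of these events.

Fix $\tilde g_t=\sum_\pi\tilde q_t(\pi)g^\pi$ for $t\in[n]$. By (3) and the update of $f_t$,
$$\mu-f_t=(1-\alpha_t\tilde g_t)(\mu-f_{t-1})+\alpha_t\big[(r_t^+-p_t^+)-(r_t^--p_t^-)\big]+\alpha_t(\tilde g_t-g_t)(\mu-f_{t-1}).$$
We unroll this identity and integrate it. Since $0\le S_t\le1$ and $|\mu-f_{t-1}|\le1$,
$$\big|V-Pf_n-P[S_0(\mu-f_0)]\big|\le\sum_I\alpha_I\sum_\pm\Big|\sum_{t\in I}P[S_t(r_t^\pm-p_t^\pm)]\Big|+\sum_{t\le n}\alpha_tP|g_t-\tilde g_t|.\tag{4}$$

For a phase $I$, let $\rho$ be the following product distribution. For $s<\min I$, the coordinate $\omega_s$ has the same law as under $\nu$. For $s\ge\min I$, it equals $\varnothing$ with probability $1-\alpha_s$ and $\pi$ with probability $\alpha_s\tilde q_s(\pi)$. This distribution may depend on the entire log, which Lemma 8 allows. For $t\in I$ we have $\mathbb E_\rho h_t^\omega=S_t$, and
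$$\mathrm{KL}(\rho\|\nu)=\sum_{s\ge\min I}\alpha_s\sum_\pi\tilde q_s(\pi)\log\big(N\tilde q_s(\pi)\big)\le\eta_I\log N.$$
By Lemma 8 and (3), the contribution of $I$ to the first sum in (4) is at most
$$8\lambda_I\sum_{t\in I}\alpha_tP[S_tg_t]+\frac{\alpha_I}{\lambda_I}\Big(8\eta_I\log N+4\log\frac8{\delta_I}\Big).$$
Finally, $\alpha_t\tilde g_tS_t=S_t-S_{t-1}$. Telescoping gives
$$\sum_{t\in I}\alpha_tP[S_tg_t]\le PS_{\max I}+\sum_{t\in I}\alpha_tP|g_t-\tilde g_t|.$$
Since $8\lambda_I\le2$, the result follows. ∎

The contexts $X_{n+1},\dots,X_T$ are i.i.d. and independent of $f_n$. By Hoeffding's inequality, with probability at least $1-\delta/2$,
$$|\hat V-Pf_n|\le\sqrt{\frac{\log(4/\delta)}{2(T-n)}}.\tag{5}$$

*Proof of Theorem 2.* The claim is trivial if $\varepsilon_m>1/4$. Otherwise, apply Proposition 1 with $\tilde g_t=g_t$ and $\delta_I=\delta/2$. Since $\eta_I\le T/m$, its right-hand side is at most $8\lambda+8\varepsilon_m^2/\lambda=16\varepsilon_m$. The bound (5) is at most $\varepsilon_m$. Hence, with probability at least $1-\delta$,
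$$\big|V-\hat V-P[S_0(\mu-f_0)]\big|\le17\varepsilon_m.$$
Moreover, $\sum_{t\le n}g_t\ge T\bar g-m$, so $0\le S_0\le\exp(1-T\bar g/m)$. It remains to note that $\mu-f_0$ lies in $[0,1]$ when $f_0=0$, and in $[-1,0]$ when $f_0=1$. ∎

*Proof of Corollary 3.* (i) Let $L=\log(e/\Delta)$, so that $1<L\le1/\Delta$. By (1), $\gamma T\ge2/\Delta^2\ge2L$. Hence $m\in[T-1]$ and $m\ge\gamma T/(2L)$, which gives $\varepsilon_m\le2L\Delta$. If $\bar g\ge\gamma$, then $b_m\le e^{1-L}=\Delta$. Theorem 2 concludes.

(ii) This follows from a union bound over $m$ and $f_0$.

(iii) By a union bound over $m$ and $\tau$, we have $0\le V(\tau)-\underline V(\tau)\le\min_m(34\varepsilon_m+b_m(\tau))$ for all $\tau$. On this event, $V(\hat\tau)\ge\underline V(\hat\tau)\ge\underline V(\tau)$. ∎

### B.2 Proof of Section 4.1

*Proof of Theorem 4.* We may assume that $\Delta\le1/16$. We first check that the parameters (2) are admissible. The phases have total length $n\le T/2$, and $\lambda_{I_j}\le1/4$. Since $\gamma T\ge2\Delta^{-2}\ge2\cdot16^{J+1}$, we have $|I_j|\ge2^{-j-2}T$, and therefore
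$$\alpha_{I_j}\le\frac{12\cdot2^j}{\gamma T}\le1.$$

Apply Proposition 1 with $\tilde g_t=g_t$ and $\delta_{I_j}=2^{-j-1}\delta$. The step sizes of each phase sum to $3/\gamma$, and $j-1$ phases follow $I_j$. By Assumption 2,
$$\eta_{I_j}=3j/\gamma,\qquad S_{\max I_j}\le e^{-3(j-1)},\qquad S_0\le e^{-3J}.$$
Also, $\log(8/\delta_{I_j})\le2j\log(16/\delta)$. The right-hand side of Proposition 1 is thus at most
$$\sum_{j\ge1}\Big(8\cdot4^je^{-3(j-1)}\Delta+\frac{288\,j\,2^j\Delta^2}{4^j\Delta}\Big)\le40\Delta+576\Delta.$$
By maximality of $J$, we have $4^{-J}<16\Delta$, so $S_0\le16^{-J}\le4\Delta$. The bound (5) is at most $\Delta$. These terms add up to $621\Delta$. ∎

### B.3 Proofs of Section 4.2

Both lower bounds use the same construction. Let
$$k=\Big\lceil\sqrt{2T/\log N}\Big\rceil,\qquad B=\lfloor(N-2)/k\rfloor.$$
The assumptions of Theorem 5 give $k\le\sqrt T\le N^{1/4}$, $B\ge N/(2k)$ and
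$$k\gamma\le\frac14+\frac{\sqrt2}{\Delta_\star}.\tag{6}$$

Contexts are arrays $x\in\{0,1\}^{k\times B}$ with independent Bernoulli$(2\gamma)$ entries. We label the actions $0$ and $1$. The target always plays $1$, and action $0$ has reward $0$. The class $\Pi$ consists of the two constant policies and the $kB$ policies $x\mapsto x_{i,b}$.

The *null logger* plays $1$ with probability $2\gamma$. For $u\in[B]^k$, *logger $u$* plays $1$ with probability
$$g_u(x)=\gamma+\frac1{2k}\sum_{i=1}^kx_{i,u_i}=\gamma\,\big(1+U_u(x)\big),\qquad\text{where }U_u(x)=\frac1{2\gamma k}\sum_{i=1}^kx_{i,u_i}.$$
All these loggers satisfy Assumptions 1 and 2.

The law of $U=U_u(X_1)$ does not depend on $u$. Its mean is $1$ and its variance is $v=(1-2\gamma)/(2\gamma k)$. The binomial moment formulas give
$$v^{-1}\le4k\gamma,\qquad\mathbb E(U-1)^3\le v^2,\qquad\mathbb E(U-1)^4\le3v^2+4v^3.\tag{7}$$

Let $u,u'$ be independent and uniform on $[B]^k$, and let $D=|\{i:u_i=u_i'\}|$. Given $u$ and $u'$,
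$$\mathrm{Cov}\big(g_u(X_1),g_{u'}(X_1)\big)=\frac{\gamma(1-2\gamma)D}{2k^2}.\tag{8}$$
The variable $D$ is binomial with parameters $k$ and $1/B$. Since $kN^{1/4}/B\le2N^{-1/4}\le2e^{-2}$,
$$\theta:=\mathbb E\big[\mathbf 1\{D\ge1\}N^{D/4}\big]\le\exp\big(kN^{1/4}/B\big)-1\le3N^{-1/4}.\tag{9}$$

*Proof of Theorem 5.* For the upper bound, use Theorem 4 with $\delta=1/T$. Since $\log(16T)\le\log N$, the expected error is at most $621\sqrt2\,\gamma^{-1}\sqrt{\log(N)/T}+1/T$. It is also at most $1$.

For the lower bound, give action $1$ Bernoulli rewards. Their mean is $1/2$ under the null logger, and $\gamma/g_u(x)$ under logger $u$. The values are then $V_0=1/2$ and $V_1=\mathbb E[1/(1+U)]$. We use the identity
$$\frac1{1+U}=\frac12-\frac{U-1}4+\frac{(U-1)^2}{4(1+U)}.$$
With the Cauchy–Schwarz inequality, (7) and (6), it gives
$$V_1-V_0\ge\frac{v^2}{4\,\mathbb E[(U-1)^2(1+U)]}\ge\frac{v^2}{4(2v+v^2)}\ge\frac1{4(8k\gamma+1)}\ge\frac{\Delta_\star}{60}.$$

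Given the context, $(Z_t,Y_t)$ equals $(1,1)$, $(1,0)$ or $(0,0)$. The probabilities are $(\gamma,\gamma,1-2\gamma)$ under the null, and $(\gamma,g_u-\gamma,1-g_u)$ under $u$. Let $L_u$ be the likelihood ratio of the whole log, and let $\mathbb E_0$ denote expectation under the null. By (8),
$$\mathbb E_0[L_uL_{u'}]=\Big(1+\frac{\gamma(1-2\gamma)D}{2k^2}\Big(\frac1\gamma+\frac1{1-2\gamma}\Big)\Big)^T\le e^{TD/(2k^2)}\le N^{D/4}.\tag{10}$$

The $\chi^2$ divergence of the uniform mixture over $u$ from the null is therefore at most $\theta$. Their total variation distance is at most $\sqrt\theta/2<1/3$. By Le Cam's two-point argument, every estimator errs by at least $(V_1-V_0)/2$ with probability at least $1/3$, either under the null or under some $u$. Its risk is then at least $\Delta_\star/360$. ∎

*Proof of Theorem 6.* Let $\mu_u=\mathbf 1\{U_u>1\}$, $\kappa_0=P\mu_u$ and $\kappa=P[\mu_ug_u]/(2\gamma)$. These two numbers lie in $[0,1]$ and do not depend on $u$. By Hölder's inequality, (7) and (6),
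$$\beta:=\kappa-\kappa_0=\frac{\mathbb E|U-1|}4\ge\frac{v^{3/2}}{4\sqrt{3v^2+4v^3}}\ge\frac1{4\sqrt{12k\gamma+4}}\ge\frac{\sqrt{\Delta_\star}}{20}.$$

Now let $L_u$ be the likelihood ratio of $(X_t,Z_t)_{t\le T}$ alone. The bound (10) still holds, because $1/\gamma$ is replaced by $1/(2\gamma)$. Define
$$Q_{t,u}=Z_t\big(\mu_u(X_t)-\kappa\big)L_u,$$
and let $\bar L$ and $\bar Q_t$ be the averages of $L_u$ and $Q_{t,u}$ over $u$.

Under the null, the contexts are independent of $Z=(Z_t)_{t\le T}$. Direct integration gives $\mathbb E_0[L_u\mid Z]=1$ and $\mathbb E_0[Q_{t,u}\mid Z]=0$. If $D=0$, then $Q_{t,u}$ and $Q_{t,u'}$ involve disjoint coordinates of the contexts, so they are independent given $Z$. Since $|Q_{t,u}|\le L_u$, (9) and (10) give
$$\mathbb E_0\bar Q_t^2\le\theta,\qquad\mathbb E_0(\bar L-1)^2\le\theta,\qquad\theta\le\frac1{800\,T}.$$

Consider an estimator $w_0+\sum_tw_tY_t$ with worst-case risk $r$. As action $0$ has reward $0$, we may set $w_t=0$ when $Z_t=0$. Write $w=(w_1,\dots,w_T)$ and $a=w_0+\kappa\sum_{t\ge1}w_t$, and let $\|\cdot\|$ be the Euclidean norm. We test the estimator on three reward distributions for action $1$.

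- With the null logger and constant reward $\kappa$, we get $\mathbb E_0|a-\kappa|\le r$.
- With the null logger and Bernoulli$(1/2)$ rewards, symmetry and Khintchine's inequality give $\mathbb E_0\|w\|\le4r$.
- With logger $u$ and reward $\mu_u(X_t)$, the value is $\kappa_0$. Averaging over $u$ and using Jensen's inequality, we get
$$r\ge\mathbb E_0\Big|\bar L\,(a-\kappa_0)+\sum_{t\ge1}w_t\bar Q_t\Big|.\tag{11}$$

Suppose that $r\le\beta/40$. By Markov's inequality, each of the following inequalities fails with null probability at most $1/8$:
$$|a-\kappa|\le\beta/5,\qquad\|w\|\le\beta,\qquad\|\bar Q\|\le1/10,\qquad|\bar L-1|\le1/10.$$
When all four hold, the quantity inside the expectation in (11) is at least $0.9\cdot0.8\,\beta-0.1\,\beta=0.62\,\beta$. Hence $r\ge0.31\,\beta$, a contradiction. Therefore $r>\beta/40\ge\sqrt{\Delta_\star}/800$. ∎

### B.4 Proof of Appendix A

*Proof of Theorem 7.* Let $\ell=d\log T+\log(1/\delta)$ and $\epsilon=\sqrt{T\ell}/m$. We may assume that $\epsilon\le1$.

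We use the following theorem of Blumer et al. (1989). Suppose that a family of sets has at most $G$ traces on any $2m$ points, and let $\zeta\ge8/m$. Then, with probability at least $1-2G\,2^{-\zeta m/2}$, every set of the family that contains none of $m$ i.i.d. points has probability at most $\zeta$.

By Sauer's lemma, the sets $\{g^\pi\ne g^{\pi'}\}$ satisfy this hypothesis with $G=(2m+1)^{2d}\le T^{2d}$. Take $\zeta=C_1\ell/m$ with a large enough universal constant $C_1$. With probability at least $1-\delta/2$, every $g^\pi$ is then within $\zeta$ of its representative in $L^1(P)$. Let $\tilde g_t$ be obtained from $g_t$ by replacing each policy in the mixture with its representative. Then $P|g_t-\tilde g_t|\le\zeta$ for all $t$, and
$$\frac1m\sum_tP|g_t-\tilde g_t|\le\frac{T\zeta}m=C_1\epsilon^2\le C_1\epsilon.$$

Given $\mathcal F_m$, the class of representatives is fixed and has at most $T^d$ elements. Hence $\varepsilon_m\le C_2\epsilon$ for a universal constant $C_2$, and we may assume that $\varepsilon_m\le1/4$. Apply Proposition 1 and (5) conditionally on $\mathcal F_m$, as in the proof of Theorem 2 but with these $\tilde g_t$. Outside a further event of probability at most $\delta/2$,
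$$|\hat V-V|\le17\varepsilon_m+3C_1\epsilon+PS_0.$$

Finally, two products of numbers in $[0,1]$ differ by at most the sum of the absolute differences of their factors. Therefore
$$PS_0\le P\prod_{t=m+1}^{T-m}\Big(1-\frac{g_t}m\Big)+C_1\epsilon\le P\exp\Big(2-\frac{T\bar g}m\Big)+C_1\epsilon,$$
which completes the proof. ∎
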